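# The Tuning Curves of Within-Round Learning Rate Decay in Strongly Convex Federated Learning, Characterized up to Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) with fine-tuning asks one shared model to perform well both before and after personalization. FedDecay balances these goals by multiplying the local learning rate by $\beta$ after each local step, with $\beta$ chosen by grid search. We determine how the two losses of the converged model can depend on $\beta$. We assume smooth, strongly convex users with condition number $\kappa$, exact gradients, full participation, a base rate at most the inverse smoothness, a fixed number $K$ of local steps, and one fine-tuning step. In units of the worst-case client drift, each loss curve has oscillation $O(1)$, and its derivative is $O(\sqrt\kappa)$ in $L^2$ and $O(\kappa)$ in $L^\infty$. For $K\ge3$, large $\kappa$, and $\beta$ bounded away from zero, these are the only restrictions: every curve that obeys them with small enough constants is produced exactly by two users in three dimensions. This fails for $K=2$ and for quadratic losses. In the same regime, finding an $\varepsilon$-optimal decay takes $\Theta(\kappa/\varepsilon)$ training runs when only the personalized loss is observed. With one extra scalar per user, $O(\sqrt\kappa/\varepsilon)$ runs suffice, which is optimal among searches that observe the converged round.

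## 1 Introduction

Federated Learning (FL) trains a shared model by averaging models that users update on their own data (McMahan et al., 2017). When those data differ, users often fine-tune the result. The shared model then has two goals: **initial model success**, a small loss before fine-tuning, and **rapid personalization**, a small loss afterwards.

The paper *Balancing Model Performance and Rapid Personalization in Federated Learning with Learning Rate Scheduling*, which we call the FedDecay paper, controls this balance with one number. Its local step $k$ uses the rate $\eta\beta^k$, so $\beta=0$ gives FedSGD and $\beta=1$ gives FedAvg. From a Taylor expansion and experiments, it draws three conclusions. Smaller $\beta$ favors initial model success, the tuned $\beta$ reflects how heterogeneous the users are, and a small grid search finds a good $\beta$. All three concern the *tuning curves*, which give the two losses of the trained model as functions of $\beta$.

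We ask how far these conclusions can be turned into guarantees. We keep that paper's smoothness and strong convexity assumptions and remove all noise. We study the converged model under full participation, with a fixed base rate at most $1/L$ and one fine-tuning step.

Our main result identifies the possible tuning curves up to a constant factor. Every curve obeys three bounds: one on its range, one on the energy of its derivative, and one on its slope. Conversely, suppose there are at least three local steps and the condition number $\kappa$ is large. Then every curve on an interval $[\beta_0,1]$, $\beta_0>0$, that obeys these bounds with smaller constants occurs exactly. For example, either loss can rise and fall on the order of $\sqrt\kappa$ times, each time by a constant fraction of the largest effect that decay can have.

The number of local steps matters sharply. With two steps, more decay never hurts initial model success. With three, the number in the FedDecay paper's tuned configurations, either curve can be prescribed, but the two are coupled. With four or more, both can be prescribed at once on $[3/4,1]$, up to additive constants. The characterization also gives the worst-case cost of tuning, and its proof gives a search that needs a factor of order $\sqrt\kappa$ fewer runs than any grid.

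Section 2 reviews related work. Section 3 states the characterization, and Section 4 derives its consequences for tuning. All proofs are in Appendix A.

## 2 Related Work

The view of local steps as a balance between two goals comes from the Taylor analysis of Nichol et al. (2018). Jiang et al. (2019) studied it empirically in FL. The FedDecay paper extends the expansion to non-constant local rates. Such expansions describe one update, whereas we study the model to which the updates converge.

That model is the fixed point of a communication round (Malinovskiy et al., 2020). The closest work on its dependence on the local schedule is by Charles & Konečný (2021). For quadratic losses, they identify a surrogate loss and bound the distance between its minimizer and the true one. Wang (2026) finds the exact worst-case trade-off between bias and conditioning for quadratics, and extends the bound for proximal updates to strongly convex losses. Mangold et al. (2025) expand the bias of FedAvg in the step size. These works bound or approximate the bias of a given schedule. They do not determine which curves a single federation can trace as the schedule varies. Theorem 3 shows that the steep curves we construct cannot occur for quadratics.

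The size of client drift is well understood (Khaled et al., 2020; Woodworth et al., 2020; Glasgow et al., 2022; Patel et al., 2026). Our bound on the range of the shared model's loss is a fixed-point form of the usual drift bound and is not new. We also borrow from this literature the use of two users pulled in opposite directions. Our contributions are the derivative bounds, their converse, and the resulting search complexities.

Outside FL, Greenbaum et al. (1996) prescribe convergence curves for GMRES, and Chen et al. (2021) prescribe the rises and falls of generalization curves. Mairal & Yu (2012) and Bolte & Pauwels (2022) construct complicated regularization paths. Giesen et al. (2012) and Ndiaye et al. (2019) use concavity and duality gaps to build adaptive grids, and our search follows their idea of certifying whole intervals. Their certificates need an objective that training minimizes. A round of local steps is in general not a gradient step on any objective (Charles & Rush, 2022), so we construct a different certificate.

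## 3 Methodology

We consider $M$ equally weighted users with objectives $F_i:\mathbb R^d\to\mathbb R$. Let $F=\frac1M\sum_iF_i$, with minimizer $\theta^*$. A *federation* is any such collection, with any $M$ and $d$, that satisfies the following assumptions.

**Assumption 1** (Smoothness and Strong Convexity)**.** *Each $F_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$. We write $\kappa=L/\mu$.*

**Assumption 2** (Heterogeneity at the Optimum)**.** *For a given $\zeta>0$, $\frac1M\sum_i\|\nabla F_i(\theta^*)\|^2\le\zeta^2$.*

### 3.1 Local Updates and Tuning Curves

Fix $K\ge2$ and $0<\eta\le1/L$. In each round, every user starts from the shared model $\theta_i^{(0)}=\theta$ and computes

$$\theta_i^{(k+1)}=\theta_i^{(k)}-\eta\beta^k\nabla F_i\big(\theta_i^{(k)}\big),\qquad k=0,\dots,K-1. \tag{1}$$

The server averages the models $\theta_i^{(K)}$. The base rate is constant across rounds, as in the FedDecay experiments. For every $\beta\in[0,1]$, a round is a contraction with factor at most $1-\eta\mu$. Training therefore converges to a unique model $\theta_\beta$.

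We measure losses in units of the drift scale $E=L\eta^2\zeta^2$. The tuning curves for initial model success and rapid personalization are

$$I(\beta)=\frac{F(\theta_\beta)}{E},\qquad P(\beta)=\frac1{ME}\sum_{i=1}^MF_i\big(\theta_\beta-\eta\nabla F_i(\theta_\beta)\big). \tag{2}$$

### 3.2 Characterizing the Tuning Curves

**Necessary Conditions.** For a Lipschitz function $u$ on an interval, define the seminorm

$$\|u\|_\kappa=\max\Big\{\max u-\min u,\ \ \kappa^{-1/2}\|u'\|_{L^2},\ \ \kappa^{-1}\|u'\|_{L^\infty}\Big\}. \tag{3}$$

**Theorem 1** (Bounds on Every Tuning Curve)**.** *There is a constant $C$, depending only on $K$, such that for every federation, $I$ and $P$ are Lipschitz on $[0,1]$ and satisfy $\|I\|_\kappa\le C$ and $\|P\|_\kappa\le C$.*

**Sufficient Conditions.** Our main construction shows that Theorem 1 is complete up to constants.

**Theorem 2** (Every Such Curve Occurs)**.** *Let $K\ge3$, $\beta_0\in(0,1)$ and $J=[\beta_0,1]$. There are $c,\kappa_0>0$, depending only on $K$ and $\beta_0$, such that the following hold whenever $\kappa\ge\kappa_0$, $0<\eta\le1/L$ and $\zeta>0$.*

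1. *For every Lipschitz $u:J\to\mathbb R$ with $\|u\|_\kappa\le c$, some federation of two users in $\mathbb R^3$ has $P=u$ on $J$. Another has $I=u$ on $J$.*
2. *Suppose $K\ge4$ and $\beta_0\ge3/4$. For every two such functions $u_I$ and $u_P$, some federation of two users in $\mathbb R^4$ has both $I-u_I$ and $P-u_P$ constant on $J$.*

*These federations satisfy Assumption 2 with equality.*

The idea is easiest to see for $K=3$ and $\mu\to0$. The users move in opposite directions along one coordinate. That coordinate acts as a clock, so each local step can see a different loss in the other two coordinates. The last two steps see linear losses, whose combined pull is $(\beta,\beta^2)$.

This pull traces a convex curve. The first step can therefore balance it with a convex loss that is affine along the curve's outward normal, $(2\beta,-1)$. We may place $\theta_\beta$ anywhere along that normal, with a separate choice for each $\beta$. Moving by $a(\beta)\ge0$ times the normal changes $I$ by $\beta^2a(\beta)$ and $P$ by $-2\beta a(\beta)$, up to a common scale. Strong convexity limits how fast $a$ can vary, and the proof shows that this limit matches Equation 3.

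**The Role of the Number of Local Steps.** Both thresholds on $K$ in Theorem 2 are necessary, as are non-quadratic losses.

**Theorem 3** (Rigid Cases)**.** *The following hold for every federation and almost every $\beta\in[0,1]$, with $C$ depending only on $K$.*

1. *If $K=2$, then $I'\ge0$ and $P'\le C$.*
2. *If $K=3$, then $2I'+\beta P'\ge-C$.*
3. *If every $F_i$ is quadratic, then $|I'|\le C$ and $|P'|\le C$.*

None of these bounds depends on $\kappa$, whereas the curves in Theorem 2 can have slopes $\pm c\kappa$. Table 1 summarizes the results.

| | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|
| Curve $I$ | nondecreasing | arbitrary | arbitrary |
| Curve $P$ | $P'\le C$ | arbitrary | arbitrary |
| Pair $(I,P)$ | restricted as above | $2I'+\beta P'\ge-C$ | arbitrary on $[3/4,1]$ |
| Grid size for error $\varepsilon$ in $P$ | $O(1/\varepsilon)$ | $\Theta(\kappa/\varepsilon)$ | $\Theta(\kappa/\varepsilon)$ |

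Table 1: Tuning curves on $[\beta_0,1]$ for large $\kappa$. "Arbitrary" means that every curve with $\|u\|_\kappa\le c$ occurs, up to an additive constant.

## 4 Consequences for Tuning

Throughout this section, $J=[\beta_0,1]$ with $\beta_0\in(0,1)$, and constants depend only on $K$ and $\beta_0$.

### 4.1 Interpreting the Tuned Decay

Call an interval an *$\varepsilon$-valley* if, at some interior point, $P$ is at least $\varepsilon$ below its values at both endpoints.

**Corollary 1.** *Let $K\ge3$ and $\kappa\ge\kappa_0$, and fix any $\zeta>0$.*

1. *Every nonempty closed set $Z\subseteq J$ is the set of minimizers of $P$ over $J$ for some federation with heterogeneity exactly $\zeta$.*
2. *For $\varepsilon$ below a positive constant, the largest possible number of $\varepsilon$-valleys in $J$ with disjoint interiors is $\Theta(\sqrt\kappa/\varepsilon)$.*

Every tuned value in $J$ is thus compatible with every level of heterogeneity. Inferring one from the other requires assumptions beyond smoothness and strong convexity.

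### 4.2 Computational Cost of Tuning

A *trial* selects $\beta\in J$ and trains to convergence. A search knows $K,L,\mu,\eta,\zeta$ and may choose its trials adaptively and at random. On every federation, it must return $\hat\beta\in J$ with $P(\hat\beta)\le\min_JP+\varepsilon$ with probability at least $2/3$. We distinguish two kinds of search.

- A **score-only** search observes $P(\beta)$. Grid search, random search and standard Bayesian optimization are of this kind.
- An **informed** search observes the whole converged round. This consists of every $\theta_i^{(k)}$ with $0\le k<K$, starting from $\theta_\beta$, together with $F_i$ and $\nabla F_i$ at those points.

**Theorem 4** (Optimal Number of Trials)**.** *For $K\ge3$, there are $\kappa_0,\varepsilon_0>0$ such that, for $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$, the optimal worst-case number of trials is*

$$\Theta(\kappa/\varepsilon)\ \text{ for score-only searches},\qquad \Theta(\sqrt\kappa/\varepsilon)\ \text{ for informed searches}.$$

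*Deterministic searches attain both rates, and a uniform grid attains the first. For $K=2$, a uniform grid of $O(1/\varepsilon)$ points suffices for every $\kappa$ and every $\varepsilon\le1$.*

The optimal informed search needs one scalar per user beyond the score. Let $\pi_k(\beta)=\beta^k/\sum_{j<K}\beta^j$, and define

$$B_k=\frac1{ME}\sum_i\Big[F_i(\theta_i^{(k)})-F_i(\theta_\beta)-\big\langle\nabla F_i(\theta_\beta),\theta_i^{(k)}-\theta_\beta\big\rangle\Big],\qquad V=\sum_{k<K}\pi_k'B_k. \tag{4}$$

Each user can compute its own contribution to $V$. Lemma 3 gives constants $C_1,C_2$ such that $U(\beta)=C_1\beta-V(\beta)$ satisfies $(P')^2\le C_2\kappa U'$. The search starts from the cell $J$ and runs trials at cell endpoints. It bisects every cell $[\alpha,\beta]$ with

$$C_2\kappa(\beta-\alpha)\big(U(\beta)-U(\alpha)\big)>\varepsilon^2. \tag{5}$$

When no such cell remains, it returns the trial with the smallest $P$.

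## 5 Concluding Remarks

**Limitations.** Our results concern the worst case, so they do not contradict the gains reported for FedDecay on benchmarks. They cover converged training losses, exact gradients, full participation and one fine-tuning step. We do not determine the best dependence on $K$. The constructions need $\beta$ bounded away from zero, and we prescribe both curves together only on $[3/4,1]$. The lower bounds of Theorem 4 do not cover searches that inspect earlier rounds or try decays outside $J$.

**Conclusion.** With two local steps, within-round decay controls initial model success monotonically and can be tuned on a grid whose size does not depend on $\kappa$. From three steps on, Equation 3 describes each tuning curve completely, up to constants, for large $\kappa$ and away from $\beta=0$. In that regime grid search is optimal among score-only searches. Recording the users' linearization errors saves a factor of order $\sqrt\kappa$, and no other information from the converged round saves more.

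# A Supplementary Proofs

Replacing $F_i(\theta)$ by $F_i(\eta\zeta\theta)/E$ and the base rate by $\eta L$ leaves $I$, $P$, $V$ and $\kappa$ unchanged. We therefore assume throughout that

$$L=1,\qquad\mu=1/\kappa,\qquad0<\eta\le1,\qquad\zeta=1/\eta,\qquad E=1.$$

## A.1 Bounds on Every Tuning Curve

In this subsection, $C$ and $O(\cdot)$ depend only on $K$, and sums over $k$ run from $0$ to $K-1$.

Give $(\mathbb R^d)^M$ the inner product $\frac1M\sum_i\langle a_i,b_i\rangle$, and identify a shared model with a constant tuple. The function $f(x)=\frac1M\sum_iF_i(x_i)$ is $1$-smooth and $\mu$-strongly convex. Write $\theta=\theta_\beta$, and let $x_k$ be the tuple of local models after $k$ steps from $\theta$. Set

$$g_k=\nabla f(x_k),\qquad z=\nabla f(\theta^*),\qquad d_k=\theta-x_k=\eta\sum_{j<k}\beta^jg_j.$$

Then $I=f(x_0)$, $P=f(x_1)$ and $\eta\|z\|\le1$. Both $z$ and $\sum_k\beta^kg_k$ are orthogonal to constant tuples, the latter because $\theta$ is a fixed point.

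**Lemma 1.** *Suppose that $q_k=a-\eta\sum_{j<k}\beta^jp_j-r_k$ and $\langle p_k,q_k\rangle\ge\|p_k\|^2$ for all $k$. Then*

$$\sum_k\beta^k\langle p_k,a\rangle\ge\frac14\sum_k\beta^k\langle p_k,q_k\rangle-\sum_k\|r_k\|^2.$$

*Proof.* The left side equals

$$\sum_k\beta^k\langle p_k,q_k\rangle+\eta\sum_{j<k}\beta^{j+k}\langle p_j,p_k\rangle+\sum_k\beta^k\langle p_k,r_k\rangle.$$

Expanding $\|\sum_k\beta^kp_k\|^2\ge0$ shows that the second term is at least $-\frac12\sum_k\beta^k\|p_k\|^2$. The third is at least $-\sum_k\beta^k(\frac14\|p_k\|^2+\|r_k\|^2)$. Now apply the hypothesis. □

**Lemma 2.** *The quantities $\langle g_0-z,\theta-\theta^*\rangle$, $\|g_k-z\|$, $\eta\|g_k\|$, $\|d_k\|$ and $B_k$ lie in $[0,C]$. The oscillations of $I$ and $P$ on $[0,1]$ are at most $C$.*

*Proof.* Apply Lemma 1 with

$$a=\theta-\theta^*,\qquad p_k=g_k-z,\qquad q_k=x_k-\theta^*,\qquad r_k=\eta z\sum_{j<k}\beta^j.$$

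Its hypothesis is the cocoercivity of $\nabla f$, and its left side is zero. Hence

$$\|g_0-z\|^2\le\langle g_0-z,\theta-\theta^*\rangle\le4\sum_kk^2.$$

We also have $\|g_k-z\|\le\|g_0-z\|+\|d_k\|$, $\ \eta\|g_k\|\le1+\|g_k-z\|$, and $\|d_k\|\le\sum_{j<k}\eta\|g_j\|$. Induction on $k$ bounds all three. Convexity and smoothness give $0\le B_k\le\frac12\|d_k\|^2$.

By convexity, $0\le I-F(\theta^*)\le\langle g_0-z,\theta-\theta^*\rangle\le C$. Finally,

$$P=I-\eta\|g_0\|^2+B_1,\qquad \eta\|g_0\|^2-\eta\|z\|^2=\langle g_0-z,\eta g_0+\eta z\rangle=O(1),$$

and $z$ does not depend on $\beta$. □

By Lemma 2 and strong convexity, $\theta_\beta$ stays in a bounded set. The round map is a uniform contraction in $\theta$ and is Lipschitz in $\beta$ on bounded sets. Thus $\theta$, $x_k$, $g_k$, $I$, $P$ and $V$ are Lipschitz in $\beta$. We work at the almost every $\beta$ where all of them are differentiable.

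Passing to the limit in cocoercivity and strong monotonicity gives $\langle g_k',x_k'\rangle\ge\max\{\|g_k'\|^2,\mu\|x_k'\|^2\}$. Define

$$Q=\sum_k\beta^k\langle g_k',x_k'\rangle,\qquad v_k=\langle g_k,\theta'\rangle=\langle g_k-z,\theta'\rangle.$$

Then $\|\theta'\|^2\le\kappa Q$ and $\beta^k\|g_k'\|\le\sqrt Q$. By Lemma 2,

$$|v_k|\le C\sqrt{\kappa Q},\qquad I'=v_0,\qquad P'=v_1-\eta\langle g_1,g_0'\rangle=v_1+O(\sqrt Q). \tag{6}$$

Next, $d_k'=\eta\sum_{j<k}\beta^jg_j'+r_k$, where now $r_k=\eta\sum_{1\le j<k}j\beta^{j-1}g_j$. Here $r_0=r_1=0$ and $\|r_k\|\le C$, so $\|d_k'\|\le C(1+\sqrt Q)$.

Both $\sum_k\beta^kg_k$ and its derivative are orthogonal to $\theta'$. Together with Lemma 1 for $a=\theta'$, $p_k=g_k'$ and $q_k=x_k'$, this gives

$$\sum_k\beta^kv_k=0,\qquad\sum_{k\ge1}k\beta^{k-1}v_k=-\sum_k\beta^k\langle g_k',\theta'\rangle\le-\frac Q4+\sum_k\|r_k\|^2. \tag{7}$$

**Lemma 3.** *There are $C_1,C_2$, depending only on $K$, such that $U(\beta)=C_1\beta-V(\beta)$ is nondecreasing, $U(1)-U(0)\le C$, and almost everywhere $\max\{(I')^2,(P')^2\}\le C_2\kappa U'$.*

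*Proof.* Differentiating $B_k=f(x_k)-f(x_0)+\langle g_0,d_k\rangle$ gives

$$B_k'=v_k-v_0-\langle g_k-g_0,d_k'\rangle+\langle g_0',d_k\rangle=v_k-v_0+O(1+\sqrt Q).$$

Let $S=\sum_k\beta^k\in[1,K]$. We have $\sum_k\pi_k'=0$. The first identity in Equation 7 gives $\sum_k\pi_k'v_k=S^{-1}\sum_{k\ge1}k\beta^{k-1}v_k$. Since $B_k$, $\pi_k'$ and $\pi_k''$ are bounded,

$$V'\le-\frac Q{4K}+C(1+\sqrt Q)\le-\frac Q{8K}+C_1.$$

Thus $U'\ge Q/(8K)$, and Equation 6 gives the derivative bounds. The total increase of $U$ is bounded because $V$ is bounded. □

*Proof of Theorem 1.* Lemma 2 bounds the oscillations. Integrating Lemma 3 bounds the $L^2$ norms. Equations 6 and 7 give $Q\le C+C\sqrt{\kappa Q}$, so $Q\le C\kappa$. Equation 6 then gives $|I'|,|P'|\le C\kappa$. □

*Proof of Theorem 3.* If $K=2$, every $r_k$ vanishes, so $v_1\le-Q/4$. Hence $I'=-\beta v_1\ge0$ and $P'\le-Q/4+C\sqrt Q\le C^2$.

If $K=3$, Equation 7 gives $2v_0+\beta v_1=-\beta(v_1+2\beta v_2)\ge\beta(Q/4-C)$. Hence $2I'+\beta P'\ge\beta(Q/4-C-C\sqrt Q)$, which is bounded below by a constant.

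For quadratics, let $H\preceq\mathrm{Id}$ be the Hessian of $f$, and write $\|a\|_H^2=\langle Ha,a\rangle$. Lemma 2 gives $\|x_k-\theta^*\|_H\le\|\theta-\theta^*\|_H+\|d_k\|\le C$. Also $\|\theta'\|_H^2=\langle g_0',x_0'\rangle\le Q$. Therefore

$$|v_k|=|\langle H(x_k-\theta^*),\theta'\rangle|\le C\sqrt Q.$$

Equation 7 now bounds $Q$ by a constant, and Equation 6 finishes the proof. □

## A.2 Realizing Prescribed Tuning Curves

We use the following interpolation theorem, due to Taylor et al. (2017) for finite families and Azagra & Mudarra (2017) in general.

**Interpolation Theorem.** *Let $(p_a,f_a,g_a)$ be any family of points, values and gradients in a Euclidean space. Some convex $\frac12$-smooth function takes these values and gradients if and only if, for all $a,b$,*

$$f_b-f_a-\langle g_a,p_b-p_a\rangle-\|g_b-g_a\|^2\ge0. \tag{8}$$

From here on, constants may also depend on $\beta_0$. Take $m=2$ for part 1 of Theorem 2 and $m=3$ for part 2. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and write $e_{(k)}=e_{\min(k,m)}$.

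**The Pull of the Later Steps.** Put $\nu=\eta\mu$. For $\beta\in[0,1]$, define

$$w_k=\frac{\beta^k}{\prod_{j=1}^k(1-\nu\beta^j)},\qquad W=1+\sum_{k=1}^{K-1}w_k,\qquad\gamma=\sum_{k=1}^{K-1}w_ke_{(k)}.$$

Write $\gamma_j$ for the coordinates of $\gamma$, and let $n_j=\gamma_{j+1}'e_j-\gamma_j'e_{j+1}$ for $1\le j<m$.

Each $\gamma_j$ is a power series in $\beta$ with nonnegative coefficients and leading term $\beta^j$. Hence $\gamma_1'\ge1$, $\gamma_2'\ge2\beta$ and $W'\ge1$. It also follows that the ratio $\chi_j=\gamma_{j+1}'/\gamma_j'$ extends smoothly to $(\beta,\nu)\in[0,1]\times[0,\frac12]$.

At $\nu=0$, the ratio $\chi_j$ is a polynomial with nonnegative coefficients and a positive linear coefficient. By compactness, $\chi_j'>0$ on $[0,1]$ once $\mu$ is below a constant, which we assume from now on. For all $\alpha,\beta\in[0,1]$, in either order, we then have

$$\langle\gamma',n_j\rangle=0,\qquad\langle\gamma(\beta)-\gamma(\alpha),n_j(\beta)\rangle=\gamma_j'(\beta)\int_\alpha^\beta\gamma_j'(s)\big(\chi_j(\beta)-\chi_j(s)\big)\,ds\ge0. \tag{9}$$

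Taking $\alpha=0$ shows that $\langle\gamma,n_j\rangle$ is positive on $J$. By compactness, it is bounded below there by a positive constant.

**Admissible Weights.** Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator on $[0,1]$. Fix an absolute constant $C_0\ge2$ that is at least twice its norm on $L^2$. For $\tau\in(0,1]$, call a function $\omega\ge1$ on $[0,1]$ *$\tau$-admissible* if

$$\mathcal M\omega\le C_0\omega,\qquad\mu\|\omega\|_\infty\le\tau,\qquad\mu\|\omega\|_2^2\le\tau.$$

This forces $\mu\le\tau$. The weight records how fast the model may move at each $\beta$.

Lipschitz functions on $[0,1]$ form a Banach algebra under the norm $\|a\|_\omega=\|a\|_\infty+\|a'/\omega\|_\infty$. The function

$$\sigma(\beta)=\frac\mu\tau\int_0^\beta\omega^2$$

satisfies $0\le\sigma\le1$ and $0\le\sigma'\le\omega$, so $\|\sigma\|_\omega\le2$.

**The Path.** Given Lipschitz coefficient functions $a_1,\dots,a_{m-1}$, define

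$$y=4\gamma+\sum_ja_jn_j+\sigma e_1,\qquad G=\gamma-\mu Wy,\qquad\psi(\beta)=\int_0^\beta\langle G,y'\rangle.$$

Set $\lambda=1/40$. The intended local iterates start from $t_1=1$ and $y_1=y-\eta(G+\mu y)$. For $k\ge1$, they continue by

$$t_{k+1}=t_k+\beta^k\big(1-\eta(\lambda+\mu)t_k\big),\qquad y_{k+1}=(1-\nu\beta^k)y_k+\eta\beta^ke_{(k)}.$$

The intended losses, up to scale, are

$$\hat I=\psi+\tfrac\mu2\|y\|^2,\qquad\hat P=-\langle e_1,y_1\rangle+\tfrac\mu2\|y_1\|^2.$$

**Lemma 4.** *For every $R$, there are $\tau,\delta>0$, depending only on $K,\beta_0,R$, with the following property. Let $\omega$ be $\tau$-admissible, and let $a_j\ge0$ with $\|a_j\|_\omega\le R$. Then some federation of two users in $\mathbb R^{1+m}$ has heterogeneity exactly $1/\eta$ and satisfies, on $J$,*

$$\theta_\beta=(0,\delta y),\qquad I=\delta^2\hat I,\qquad P=\tfrac{\lambda+\mu}2-\tfrac1\eta+\delta^2\hat P.$$

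*With the parameters fixed, everything an informed search observes at $\beta\in J$ is determined by $\beta$, $y(\beta)$ and $\psi(\beta)$.*

*Proof.* Here $C$ may depend on $R$, but not on $\tau$ or $\delta$. We have $\|y\|\le C$ and $\|y'\|,\|(Wy)'\|\le C\omega$.

*Step 1: the triples $(y,\psi,G)$ satisfy Equation 8.* Fix distinct $\alpha,\beta\in[0,1]$, in either order. Let $\Delta$ denote the value at $\beta$ minus the value at $\alpha$, and let $\Omega=|\int_\alpha^\beta\omega|$. Then

$$\Delta\psi-\langle G(\alpha),\Delta y\rangle=\int_\alpha^\beta\langle G(s)-G(\alpha),y'(s)\rangle\,ds\ge\int_\alpha^\beta\langle\gamma(s)-\gamma(\alpha),y'(s)\rangle\,ds-C\mu\Omega^2.$$

Integrate the terms $a_jn_j$ by parts, using $\langle\gamma',n_j\rangle=0$. The last integral becomes

$$2\|\Delta\gamma\|^2+\sum_ja_j(\beta)\langle\Delta\gamma,n_j(\beta)\rangle+\int_\alpha^\beta\big(\gamma_1(s)-\gamma_1(\alpha)\big)\sigma'(s)\,ds.$$

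The middle term is nonnegative by Equation 9. Between $\alpha$ and $\beta$, admissibility gives $\omega\ge\Omega/(C_0|\beta-\alpha|)$. Since $\gamma_1'\ge1$, the last term is at least $\mu\Omega^2/(2C_0^2\tau)$.

On the other side, $\|\Delta G\|^2\le2\|\Delta\gamma\|^2+C\mu\Omega^2$. Equation 8 therefore holds once $\tau$ is small enough. We also take $\tau\le1/40$.

*Step 2: the clock separates the local steps.* Let $b=\eta(\lambda+\mu)\le1/20$. Since $1-bt_{k+1}=(1-b\beta^k)(1-bt_k)>0$, the sequence $t_k$ increases in $k$. For $\beta\in J$,

$$t_1=1,\qquad1+\tfrac{\beta_0}2\le t_2\le2,\qquad t_3\ge1+0.95\beta+0.9\beta^2.$$

The last quantity exceeds $2.2$ when $\beta\ge3/4$. Prescribe the following data on $\mathbb R\times\mathbb R^m$.

| Index | Point | Value | Gradient |
|---|---|---|---|
| $k=0$, $\beta\in[0,1]$ | $(0,\delta y)$ | $\delta^2\psi$ | $(0,\delta G)$ |
| $1\le k<K$, $\beta\in J$ | $(t_k,\delta y_k)$ | $\frac\lambda2t_k^2-\delta^2\langle e_{(k)},y_k\rangle$ | $(\lambda t_k,-\delta e_{(k)})$ |

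Group the data by $\min(k,m)$. Points in different groups have first coordinates at least $\min\{\beta_0/2,1/5\}$ apart, even when they belong to different values of $\beta$.

For any pair of data, the left side of Equation 8 has the form $(\frac\lambda2-\lambda^2)(\Delta t)^2+\delta^2X$, where $\Delta t$ is the difference of first coordinates and $|X|\le C$. There are three cases.

- Within group $0$, Step 1 gives $X\ge0$.
- Within any other group, $X=0$, because the data in the last $m$ coordinates come from one linear function.
- Across groups, the first term dominates once $\delta$ is small enough.

Hence some convex $\frac12$-smooth function $h$ interpolates all the data.

*Step 3: the users.* Define

$$F_\pm(t,x)=h(\pm t,x)\mp t/\eta+\tfrac\mu2\big(t^2+\|x\|^2\big).$$

Both functions are $1$-smooth and $\mu$-strongly convex. At $\beta=0$ we have $G+\mu y=0$, so $\nabla F_\pm(0,\delta y(0))=(\mp1/\eta,0)$. This point is therefore $\theta^*$, and the heterogeneity is exactly $1/\eta$.

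Let $\beta\in J$. Starting from $(0,\delta y)$, the prescribed gradients make the users visit $(\pm t_k,\delta y_k)$ for $k=1,\dots,K$. For $k\ge1$,

$$y_{k+1}-y=(1-\nu\beta^k)(y_k-y)+\eta\beta^k(e_{(k)}-\mu y).$$

Unrolling this recursion gives

$$\frac{y_K-y}{\prod_{j=1}^{K-1}(1-\nu\beta^j)}=-\eta(G+\mu y)+\eta\sum_{k=1}^{K-1}w_k(e_{(k)}-\mu y)=\eta(\gamma-\mu Wy-G)=0.$$

The returned models thus average to $(0,\delta y)$, which must be the unique fixed point. The formulas for $I$ and $P$, and the claim about observations, can be read from the table. □

**Lemma 5.** *There are $R,\mu_0>0$, depending only on $K$ and $\beta_0$, with the following property. Let $\mu\le\mu_0$, let $\omega$ be $\tau$-admissible for some $\tau$, and let $\|u_I\|_\omega,\|u_P\|_\omega\le2$. Consider the two requirements that $\hat I-u_I$ be constant on $J$ and that $\hat P-u_P$ be constant on $J$. Coefficients $a_j\ge1$ with $\|a_j\|_\omega\le R-2$ can be chosen to meet either requirement when $m=2$, and both when $m=3$.*

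*Proof.* Integration by parts gives

$$\hat I=b_I+\sum_j\langle\gamma,n_j\rangle a_j+\mu\Phi_I(a),\qquad\hat P=b_P-\gamma_2'a_1+\mu\Phi_P(a), \tag{10}$$

where

$$b_I=2\|\gamma\|^2+\int_0^\beta\gamma_1\sigma',\qquad\Phi_I=\frac12\Big(\|y(0)\|^2-(W-1)\|y\|^2+\int_0^\beta W'\|y\|^2\Big),$$

$$b_P=-(4-\eta)\gamma_1-\sigma,\qquad\Phi_P=-\eta(W-1)\langle e_1,y\rangle+\tfrac12\|y_1\|^2.$$

The functions $b_I,b_P$ do not depend on $a$, and their norms $\|\cdot\|_\omega$ are bounded by a constant. Multiplication, evaluation at $0$, and integration from $0$ are bounded operations in this norm, uniformly over $\omega\ge1$. Hence $\Phi_I$ and $\Phi_P$ are bounded and Lipschitz on each ball, with constants depending only on $K$ and the radius.

We solve the required equations among $\hat P=u_P-A_1$ and $\hat I=u_I+A_2$ on $J$, for constants $A_1,A_2$. Each $a_j$ is extended to $[0,\beta_0]$ by its value at $\beta_0$.

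The linear part of this system is multiplication by a matrix $D(\beta)$. It is $1\times1$ when $m=2$ and triangular $2\times2$ when $m=3$. Its diagonal entries are $-\gamma_2'$ or $\langle\gamma,n_{m-1}\rangle$, which are bounded away from zero on $J$. So $D^{-1}$ and its derivative are bounded on $J$.

First drop the terms $\mu\Phi$. Choosing $A_1$ and then $A_2$ to be large constants gives a solution $a^0$ with all $a_j^0\ge2$. Its norms are bounded by a constant, which we call $R-3$.

Now let $\Phi$ collect the remainders of the required equations. For small $\mu$, the map $a\mapsto a^0-\mu D^{-1}\Phi(a)$, evaluated on $J$ and extended as above, is a contraction of the ball $\max_j\|a_j-a_j^0\|_\omega\le1$ into itself. Its fixed point solves the system and has the stated bounds. □

*Proof of Theorem 2.* Take $R$ from Lemma 5, and then $\tau,\delta$ from Lemma 4. Let $c=\delta^2c'$, where $c'\le1$ is chosen below. In part 1, take the unused target to be zero.

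Divide each target by $\delta^2$, subtract its value at $\beta_0$, and extend it by zero to $[0,1]$. The resulting functions $\tilde u_I,\tilde u_P$ have seminorm at most $c'$. Following the iteration of Rubio de Francia (1984), set

$$\omega_0=1+|\tilde u_I'|+|\tilde u_P'|,\qquad\omega=\sum_{j\ge0}C_0^{-j}\mathcal M^j\omega_0.$$

Then $\omega\ge\omega_0$, and sublinearity gives $\mathcal M\omega\le C_0\omega$. Summing geometric series gives $\|\omega\|_p\le2\|\omega_0\|_p$ for $p=2$ and $p=\infty$. Hence

$$\mu\|\omega\|_\infty\le2(\mu+2c'),\qquad\mu\|\omega\|_2^2\le4(\sqrt\mu+2c')^2.$$

For small $c'$ and large $\kappa_0$, the weight $\omega$ is $\tau$-admissible. Also $\|\tilde u_I\|_\omega,\|\tilde u_P\|_\omega\le2$. Lemmas 5 and 4 now realize the targets up to additive constants. In part 1, adding a constant to both users' losses gives equality. □

## A.3 Cost of Tuning

*Proof of Corollary 1.* For part 1, apply Theorem 2 to $u=c\,\mathrm{dist}(\cdot,Z)$.

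For part 2, each valley contributes at least $2\varepsilon$ to the total variation of $P$, which is at most $\|P'\|_2\le C\sqrt\kappa$. Conversely, for $\varepsilon\le c$, Theorem 2 realizes a sawtooth of depth $\varepsilon$ with slopes $\pm c\sqrt\kappa$. □

We prove Theorem 4 in three parts.

**Upper Bounds.** Since $P$ is $C\kappa$-Lipschitz, a grid of spacing $\varepsilon/(C\kappa)$ suffices. For $K=2$, take a grid of spacing $\varepsilon/C$ that contains $1$. Since $P'\le C$, the first grid point at or to the right of a minimizer is $\varepsilon$-optimal.

Consider the bisection search of Section 4.2. For $s$ in a cell $[\alpha,\beta]$, Lemma 3 and the Cauchy–Schwarz inequality give

$$|P(s)-P(\alpha)|^2\le C_2\kappa(\beta-\alpha)\big(U(\beta)-U(\alpha)\big).$$

The output is therefore $\varepsilon$-optimal.

We count cells as in Birman & Solomjak (1967). At depth $j$ there are at most $2^j$ cells, each of length at most $2^{-j}$. By Equation 5, $U$ increases by more than $2^j\varepsilon^2/(C_2\kappa)$ on each cell that is bisected. Since $U$ is nondecreasing with bounded total increase, the number of bisections is at most

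$$\sum_{j\ge0}\min\big\{2^j,\ C\kappa2^{-j}\varepsilon^{-2}\big\}=O(\sqrt\kappa/\varepsilon).$$

**Lower Bound for Score-Only Searches.** We use a standard hiding argument. Suppose there are $n$ disjoint open cells in $J$ and $n$ federations with two properties. First, outside cell $j$, federation $j$ returns reference observations that do not depend on $j$. Second, all its $\varepsilon$-optimal decays lie in cell $j$.

Fix the random seed of a search with $q$ trials, and run it on the reference observations. Its trials and output meet at most $q+1$ cells. On the federation of any other cell, it behaves identically and fails. Averaging over the seed and over $j$ gives $q+1\ge2n/3$.

Let $u$ be zero except for a downward tent of depth $2\varepsilon$ with slopes $\pm c\kappa$. The tent has width $4\varepsilon/(c\kappa)$, and $\|u'\|_2^2=4\varepsilon c\kappa$. Thus $\|u\|_\kappa\le c$ when $\varepsilon\le c/4$. Theorem 2 realizes each of $\Omega(\kappa/\varepsilon)$ disjoint translates as $P$. The hiding argument applies with reference score zero.

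**Lower Bound for Informed Searches.** Take $m=2$, with $R,\tau,\delta$ as in the proof of Theorem 2. For $\kappa\ge1/\tau$, the constant weight $\omega=\sqrt{\tau\kappa}$ is $\tau$-admissible. Lemma 5 gives $a_1\ge1$ for which $\hat P$ is constant on $J$. The corresponding federation supplies the reference observations.

Replace $a_1$ by $a_1+\phi$, where $\phi$ vanishes outside one cell in $J$, $|\phi|\le1$ and $|\phi'|\le\omega$. Lemma 4 still applies with the same $\delta$. Outside the cell, $y$ is unchanged. By Equation 10, $\psi$ is also unchanged there, provided that

$$\int W'\big(\|y+\phi n_1\|^2-\|y\|^2\big)=\int\phi\cdot W'\Big(8\langle\gamma,n_1\rangle+2\sigma\gamma_2'+(2a_1+\phi)\|n_1\|^2\Big)=0. \tag{11}$$

The factor multiplying $\phi$ lies in $[1,C_3]$ for a constant $C_3$.

Set $A=2\varepsilon/(\delta^2\beta_0)$, and choose $\varepsilon_0$ so that $C_3A\le1$. Use cells of width $4C_3A/\omega$. Let $\phi$ be an upward tent of height $A$ on the left half of the cell, and a downward tent of depth $B\in[0,C_3A]$ on the right half. Then $|\phi|\le1$ and $|\phi'|\le\omega$.

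The integral in Equation 11 is continuous in $B$, positive at $B=0$, and nonpositive at $B=C_3A$. It therefore vanishes for some $B$. With this choice, all observations outside the cell equal the reference observations.

Finally, $\hat P(\beta)$ depends on the coefficient only through its value at $\beta$. By Equation 10, the derivative with respect to that value is $-\gamma_2'+O(\mu)\le-\beta_0$ for large $\kappa$. At the top of the upward tent, $P$ is thus at least $\delta^2\beta_0A=2\varepsilon$ below its constant value outside the cell. Hence every $\varepsilon$-optimal decay lies in the cell.

The interval $J$ contains $\Omega(\sqrt\kappa/\varepsilon)$ disjoint cells of this width. The hiding argument completes the proof of Theorem 4. □
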